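# THE FORD–FULKERSON SOLUTION OF THE HITCHCOCK PROBLEM AS A FUNCTION OF SUPPLIES AND DEMANDS

Claude

*Autonomous unpublished manuscript*

**Introduction.** The data of a Hitchcock problem are an $m$ by $n$ matrix $D=(d_{ij})$ of nonnegative integer costs, together with supplies $a_i\ge 0$ and demands $b_j\ge 0$ having a common total $S$. One seeks a *plan* $X=(x_{ij})$ with

$$x_{ij}\ge 0,\qquad \sum_j x_{ij}=a_i,\qquad \sum_i x_{ij}=b_j, \tag{1}$$

for which $\sum d_{ij}x_{ij}$ is least. Ford and Fulkerson (**9**, §3) find one by solving a sequence of maximal flow problems, changing the dual variables in between. Two details of their routine look like mere conveniences. Labels spread through the array in rounds, so the search is breadth-first. And, by the closing sentence of their paper, each flow problem starts from the solution of the one before.

When several plans are optimal, these details help to decide which is returned. We ask how the returned plan depends on the supplies and demands, the costs being fixed. Without ties the dependence is mild: if two problems have unique optimal plans, and their supplies and demands differ by at most one unit each, then no entry differs by more than $(m+n)/2$.[^1] With ties the answer is as follows. Put

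$$B=\binom{m+n}{m}, \tag{2}$$

and let the scanning be done in the natural order specified in §1.

(i) The returned plan is continuous and piecewise linear, with integer coefficients. Conversely, every continuous piecewise affine function $[0,1]^p\to[0,1]$ with integer coefficients is an entry of the returned plan, for suitable costs and after an integer affine substitution for the supplies and demands (Theorems 1 and 3).

(ii) If $m$ and $n$ exceed an absolute constant, the greatest change in an entry that can result from altering supplies and demands by at most one unit each lies between $2^{B^{1/36}}$ and $2^{B^2}$. For square arrays it is thus $2^{2^{\Theta(n)}}$. In the same range, any algorithm that reproduces the returned plan by rational operations and comparisons needs $B^{1/36}$ comparisons in the worst case (Theorem 4).

(iii) For integer data in binary, it is PSPACE-complete to decide whether the returned plan uses a given cell (Theorem 5). If instead each flow problem starts from zero, the returned plan is computable in polynomial time (Theorem 6).

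The lower bounds come from one construction (Theorem 2), in which the routine iterates a prescribed piecewise affine map exponentially many times. They hold for every order of scanning within the rounds. A version of the construction also works, with high probability, if the rounds are replaced by random scanning (Theorem 7).

Zadeh (**17**) showed that the routine may take exponentially many steps. The closest earlier work is that of Disser and Skutella (**6**). They proved it NP-hard to decide whether the successive shortest path method ever uses a given arc, and asked whether the algorithms they studied have still greater power. If the cheapest flow of each value is unique, their decision problem lies in NP, since one can guess the value. We get past this limit by storing information in the choice among equally cheap flows. Our lower bounds apply to the successive shortest path method when ties go to paths with fewest arcs, as in Edmonds and Karp (**7**).

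PSPACE-completeness is known for certain simplex rules on general linear programs (**1**; **8**), and we borrow from those papers the reduction from iterated circuits. Simulation of a Boolean circuit by a flow goes back to (**11**). Hertrich and Sering (**12**) compute maximal flows by piecewise linear circuits, the reverse of our direction. Rounding errors in flow algorithms are treated in (**2**), and Lipschitz constants of graph algorithms in (**13**). Other borrowed devices are credited where they occur.

[^1]: Decompose the difference of the plans into conformal paths and cycles. A cycle would contradict uniqueness, and the paths have total weight at most $(m+n)/2$.

**1. The routine.** We restate the routine, allowing real supplies and demands. It begins by subtracting from each row of $D$ its least entry, and then does the same for the columns. We take this as done. Thus every *line* (row or column) contains a zero, and the dual variables $\alpha_i,\beta_j$ start at zero. They always satisfy $\alpha_i+\beta_j\le d_{ij}$, and a cell is *admissible* when equality holds.

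A *partial plan* is a matrix $X\ge0$ whose line sums do not exceed the supplies and demands. A line is *open* if its sum falls short. A *chain* is a sequence

$$P=(i_1,j_1,i_2,j_2,\dots,i_l,j_l)$$

of distinct rows and distinct columns, with *plus cells* $(i_\nu,j_\nu)$ and *minus cells* $(i_{\nu+1},j_\nu)$. Its *length* is $2l-1$. Its *cost* is the sum of $d_{ij}$ over the plus cells less the sum over the minus cells. Its *rank* is the pair (cost, length), and ranks are compared lexicographically.

Let $\delta_P(X)$ be the least of the shortfall of row $i_1$, the shortfall of column $j_l$, and the entries in the minus cells. The chain is *available* if $\delta_P(X)>0$. To *augment* along it is to add $\delta_P(X)$ to the plus cells and subtract it from the minus cells.

The routine starts from a partial plan vanishing outside the admissible cells. It labels the open rows and then proceeds in rounds, each of which scans the lines labelled in the preceding round. Scanning a row labels the unlabelled columns that meet it in admissible cells. Scanning a column labels the unlabelled rows that meet it in positive entries. When an open column is labelled, the routine traces the labels back, augments along the resulting chain, and labels afresh.

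If the labelling dies out, $X$ is a maximal flow in the admissible cells. If $X$ is a plan, the routine stops. Otherwise let $\varepsilon$ be the least value of $d_{ij}-\alpha_i-\beta_j$ with $i$ labelled and $j$ unlabelled. The *dual change* adds $\varepsilon$ to $\alpha_i$ on labelled rows and subtracts it from $\beta_j$ on labelled columns. The matrix $X$ is kept, and its positive cells remain admissible.

A *run* may start from any permitted partial plan and scan in any order within the rounds. The *standard run* starts from $X=0$, labels the open rows in order of index, scans lines in the order in which they were labelled, and makes each scan in order of index. Its result is the *standard plan*.

LEMMA 1. *Each chain used in a run has least rank among the available chains. In the standard run it is the lexicographically first available chain of that rank.*

*Proof.* Let $\lambda$ be the sum of the numbers $\varepsilon$ so far. Line sums never decrease. Hence a row now open was labelled at every dual change and has $\alpha_i=\lambda$, while a column now open was labelled at none and has $\beta_j=0$. The minus cells of an available chain are admissible, so its cost is

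$$\lambda+\sum_{\text{plus cells}}(d_{ij}-\alpha_i-\beta_j). \tag{3}$$

This is at least $\lambda$, with equality exactly for the chains along which labels can pass. Labelling in rounds finds a shortest of these.

In the standard run, induction on the rounds shows that each line is reached by the lexicographically first of its shortest routes, and that the lines of a round are labelled in the order of these routes. This gives the second assertion. ∎

The first part of the next proof is the distance argument of Dinic (**5**) and Edmonds and Karp (**7**).

LEMMA 2. *A chain made available by an augmentation has higher rank than the chain used. Every run terminates, and the number of its augmentations is at most*

$$A=B\cdot\min(m,n)\cdot(mn+m+n). \tag{4}$$

*Proof.* Before an augmentation along $P$, let $\rho$ assign to each line the least number of labelling moves needed to reach it from an open row. Every move of $P$ raises $\rho$ by one, and at every open column $\rho$ is at least the length of $P$.

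Let $Q$ be a newly available chain. By (3) it costs at least $\lambda$. If it costs exactly $\lambda$, each of its moves either was possible before, and raises $\rho$ by at most one, or reverses a move of $P$, and lowers $\rho$ by one. The latter must occur. The ends of $Q$ were open before, so $Q$ is longer than $P$.

It follows that the ranks used never decrease, and that all chains used at a given rank were available when the first of them was used. Each of their moves raises the function $\rho$ of that moment by one, so no cell is plus in one of them and minus in another. Each augmentation closes a line or empties a minus cell. Hence at most $mn+m+n$ augmentations have any given rank.

There are $\min(m,n)$ possible lengths, so it remains to count costs. Border $D$ with a row $0$ and a column $0$ of zero costs, having supply and demand $S-v$. Let $\Phi(v)$ be the optimal value of this problem. A partial plan of total $v$ reached before, during or after an augmentation extends to a plan of the bordered problem, by placing the shortfalls in the border. The current dual variables, with $\alpha_0=0$ and $\beta_0=-\lambda$, show that the extension is optimal. So every cost used is a slope of $\Phi$.

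By Balinski and Russakoff (**3**), the dual polyhedron of an $m+1$ by $n+1$ problem, normalized by $\alpha_0=0$, has at most $B$ vertices. Thus $\Phi$ is a maximum of at most $B$ affine functions, which proves (4).

Finally, each dual change raises $\lambda$ by a positive integer, and $\lambda\le d_{ij}$ whenever row $i$ and column $j$ are open. So the dual changes are also finite in number. ∎

THEOREM 1. *For fixed $D$, each entry of the standard plan is a continuous function of $(a,b)$. At each point it agrees with one of the finitely many linear forms whose coefficients are integers of absolute value at most $2^A$.*

*Proof.* List all chains in order of rank, breaking ties lexicographically. The list depends only on $D$. By Lemma 1 the standard run always uses the first available chain, and by Lemma 2 it moves strictly down the list. Its result is therefore obtained by going once through the whole list and augmenting by $\delta_P(X)$, possibly zero, at each chain $P$. Each of these operations is continuous in $(X,a,b)$.

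For given $(a,b)$, follow the run, writing the entries and shortfalls as linear forms in the data. Initially the coefficients are $0$ or $1$. An augmentation adds one of these forms to some of them and subtracts it from others, so it at most doubles the largest absolute coefficient. ∎

**2. The machine.** It is convenient to work first with networks. Each arc $e$ has a flow $f_e$ in a range $[-c'_e,c_e]$, where $c_e,c'_e\ge0$, and an integer cost $\gamma_e\ge0$. We require $c'_e=0$ if $\gamma_e>0$. Parallel arcs are allowed. A *state* is any choice of flows in these ranges, conserved or not.

A *path* repeats no node. It may traverse $e$ forward, at cost $\gamma_e$, if $f_e<c_e$, and backward, at cost $-\gamma_e$, if $f_e>-c'_e$.

For $u\ne v$, the *pulse* $(u,v;w)$ sends the amount $w$ from $u$ to $v$ in steps. Each step takes a cheapest path, with fewest arcs among the cheapest, and sends along it as much as possible of what remains. The pulse is *forced*, from a given state, if it is completed in finitely many steps and the path is unique at each step.

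A *word* $W$ is a sequence of pulses, and it is forced if each pulse in turn is forced. We write $|W|$ for the sum of the amounts. The word $W^{-1}$ has the same pulses in reverse order, each with its ends exchanged. It need not undo $W$, and the construction depends on this.

Fix $q\ge1$. Take nodes $0,1,\dots,q,g,h$ and arcs

$$(0,1),\ \dots,\ (0,q),\ (0,g),\ (g,h),$$

with flows $z_1,\dots,z_q,z_g,z_h$. We call $z_1,\dots,z_q$ the *registers*. To each of these $q+3$ nodes $u$ attach a new node $u'$ by an arc $(u',u)$, its *valve*. We now have a tree of diameter five with $2q+5$ arcs, and we give each arc the range $[0,1]$.

Join one further node, the *hub*, to every node of the tree by a separate *spoke* consisting of three arcs in series, each with range $[-C,C]$. All costs are zero. This network is the *machine* $M$. Until §4, where $C$ is chosen, we assume that no spoke arc reaches an end of its range.

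LEMMA 3. *A pulse between nodes $u,v$ of the tree is forced. It sends as much as possible along the route joining them in the tree, sends the rest through the spokes at $u$ and $v$, and changes nothing else.*

*Proof.* The route in the tree has at most five arcs. Any other path uses two whole spokes, and so has at least six. The only one with exactly six consists of the spokes at $u$ and $v$. ∎

A *program* is a nonempty finite list of instructions of the forms

$$z_j:=1,\qquad\qquad z_j:=z_j\ominus z_i\quad(i\ne j), \tag{5}$$

where $1\le i,j\le q$ and $x\ominus y=\max(x-y,0)$. It defines a map $F$ of $[0,1]^q$ into itself.

LEMMA 4. *For a program of $\ell$ instructions there is a word $W$ of at most $18\ell$ pulses of amount one such that, from any state of $M$, both $W$ and $W^{-1}$ are forced, $W$ applies $F$ to the registers, and $W^{-1}$ leaves the registers unchanged.*

*Proof.* For distinct unprimed nodes $u,v$ of the tree, put

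$$[u,v]=(u,u';1)\,(u',v;1)\,(u',u;1).$$

By Lemma 3, this word empties the valve at $u$, sends as much as possible from $u$ to $v$ in the tree, and fills the valve. Its inverse is

$$(u,u';1)\,(v,u';1)\,(u',u;1).$$

This too begins by emptying the valve. The second pulse would have to traverse the empty valve backward, so it goes wholly through the hub. Hence $[u,v]^{-1}$ changes only a valve and some spokes.

Represent $z_j:=1$ by $[0,j]$, and $z_j:=z_j\ominus z_i$ by

$$[h,g]\,[g,0]\,[i,h]\,[0,g]\,[h,i]\,[j,g].$$

If $z_i=x$ at the outset, the first five brackets act as follows.

| after | $z_i$ | $z_g$ | $z_h$ |
|---|---|---|---|
| $[h,g]\,[g,0]$ | $x$ | $0$ | $0$ |
| $[i,h]$ | $0$ | $x$ | $x$ |
| $[0,g]$ | $0$ | $1$ | $x$ |
| $[h,i]$ | $x$ | $1-x$ | $0$ |

The arc $(0,g)$ now has room for exactly $x$, so the last bracket lowers $z_j$ by $\min(z_j,x)$. Let $W$ be the concatenation of the words for the instructions. ∎

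**3. The clock.** We next use costs to make a single pulse deliver a whole word. Let $G$ be a network and $W$ a word of pulses $(u_\nu,v_\nu;w_\nu)$, $\nu=1,2,\dots$. Put $K=1+2\sum_{e\in G}\gamma_e$. The network $G[W]$ consists of $G$, two new nodes $s,t$, and for each $\nu$ a pair of new arcs

$$(s,u_\nu),\quad (v_\nu,t),\qquad\text{each with range }[0,w_\nu]\text{ and cost }\nu K. \tag{6}$$

Write $\pi=(s,t;|W|)$.

LEMMA 5. *If the new arcs are empty and $W$ is forced in $G$, then $\pi$ is forced, acts on $G$ step by step as $W$ does, and fills the new arcs. If they are full and $W^{-1}$ is forced in $G$, then $\pi^{-1}$ is forced, acts on $G$ step by step as $W^{-1}$ does, and empties them.*

*Proof.* A path from $s$ to $t$ consists of a new arc, a possibly trivial path in $G$, and another new arc. The costs of any two paths in $G$ differ by less than $K$.

Suppose the pairs before the $\nu$th are full, the arcs of the $\nu$th pair carry equal amounts less than $w_\nu$, and the later pairs are empty. Since $W$ is forced, $G$ has a path from $u_\nu$ to $v_\nu$. Any usable choice of two new arcs other than the $\nu$th pair costs at least $K$ more than that pair. The cheapest paths are therefore exactly the cheapest paths from $u_\nu$ to $v_\nu$ in $G$, extended by the $\nu$th pair. The room left in this pair is the amount left in the $\nu$th pulse. So the next step of $\pi$ is the next step of $W$, and induction gives the first assertion.

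From $t$ to $s$ the new arcs are traversed backward, at costs $-\nu K$. The same argument now selects the last nonempty pair. ∎

Let $W$ be the word of Lemma 4, and fix $r\ge1$. Define

$$G_0=M[W],\qquad G_{k}=G_{k-1}\big[(\pi_{k-1}\pi_{k-1}^{-1})^r\big]\quad(k\ge1), \tag{7}$$

where $\pi_k$ is the pulse $\pi$ of $G_k$. For $r=1$ this nesting is essentially Zadeh's (**17**), in the form given in (**6**). Arcs not in $M$ will be called *outer*.

LEMMA 6. *From any state of $G_k$ with empty outer arcs, the word $\pi_k\pi_k^{-1}$ is forced, applies $F$ to the registers $(2r)^k$ times, and leaves the outer arcs empty.*

*Proof.* For $k=0$ it acts on $M$ as $WW^{-1}$, by Lemma 5, and Lemma 4 applies. For $k\ge1$, the word $(\pi_{k-1}\pi_{k-1}^{-1})^r$ is its own inverse. So $\pi_k\pi_k^{-1}$ acts on $G_{k-1}$ as $(\pi_{k-1}\pi_{k-1}^{-1})^{2r}$, and we may use induction. ∎

**4. The Hitchcock problem.** Let $T=(2r)^k$ and $\xi\in[0,1]^q$. Let $V_\xi$ be the word consisting of a pulse $(v,u;1)$ for each arc $(u,v)$ of the tree, followed by the pulses $(0,i;\xi_i)$, $i=1,\dots,q$. In $M$ it empties the tree and then loads $\xi$ into the registers. It does the same in $G_k$ when the outer arcs are empty, for a path leaving $M$ can then only pass through the nodes $t$ of successive levels, and cannot return. Put

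$$G=G_k\big[V_\xi\,\pi_k\,\pi_k^{-1}\big], \tag{8}$$

and let $(s,t;w)$ be its pulse $\pi$.

Start this pulse from any circulation in $M$, with all outer arcs empty. By conservation, each spoke initially carries at most $q+2$ in absolute value. The machine receives at most $3q+5+36\ell T$ pulses, each of amount at most one. The choice

$$C=4q+8+36\ell T$$

therefore justifies our assumption about the spokes. By Lemmas 5 and 6, the pulse is forced and leaves $F^T(\xi)$ in the registers. The final state does not depend on the initial circulation, because $V_\xi$ resets the tree and conservation determines the spokes.

We turn $G$ into an array by the classical device of giving each node a row and each arc a column (**16**). We add one more row $\tau$ and two more columns $\sigma,\omega$, which serve to control the first flow problem. The supplies and demands are

$$a_v=\sum_{e\text{ into }v}c_e+\sum_{e\text{ out of }v}c'_e\quad(v\ne s),\qquad b_e=c_e+c'_e,$$

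$$a_s=b_\omega=w+1,\qquad a_\tau=b_\sigma=1. \tag{9}$$

For each arc $e=(u,v)$ put $d_{ue}=\gamma_e$ and $d_{ve}=0$. Put also

$$d_{s\sigma}=d_{\tau\omega}=0,\qquad d_{t\omega}=1.$$

All other cells are *expensive*, with cost $2+2\sum_e\gamma_e$. Every node other than $s$ is the head of an arc or an end of an arc of cost zero. Hence every line contains a zero, as §1 requires.

THEOREM 2. *Let $F$ be given by a program with $q$ registers and $\ell$ instructions, and let $T=(2r)^k$ for integers $r\ge1$, $k\ge0$. There are a cost matrix with $2k+O(q)$ rows and $4rk+O(q+\ell)$ columns, and supplies and demands that are affine functions of $\xi$ with integer coefficients, with the following property. For each $\xi\in[0,1]^q$, all runs return the same plan, and its entries in $q$ designated cells are the coordinates of $F^T(\xi)$.*

*The data can be constructed in time polynomial in $q,\ell,r,k$. Each $\xi_i$ occurs in just three supplies and three demands, with coefficient one.*

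*Proof.* Associate with a state of $G$ the entries

$$x_{ue}=c'_e+f_e,\qquad x_{ve}=c_e-f_e\qquad(e=(u,v)). \tag{10}$$

In the first flow problem the admissible cells are the zeros of $D$. The cells $(s,\sigma)$ and $(\tau,\omega)$ are the only zeros in their lines, so any maximal flow has the entry $1$ in each. All the remaining lines can be closed at once, by taking $f=0$ in (10), so any maximal flow closes them. By (9) and (10), such a flow corresponds to a circulation vanishing on the arcs of positive cost. These are the outer arcs. Thus, however the first flow problem is solved, we obtain a circulation in $M$, and only row $s$ and column $\omega$ are open, each with shortfall $w$.

From now on every available chain leads from $s$ to $\omega$. Suppose, inductively, that the expensive cells are empty. An available chain avoiding them cannot contain $\sigma$, whose only positive entry is in row $s$. Nor can it contain $\tau$, whose only positive entry is in column $\omega$. It therefore has the form

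$$(s,e_1,v_1,e_2,\dots,e_l,t,\omega).$$

By (10), such a chain is available exactly when $e_1,\dots,e_l$ is a path from $s$ to $t$ in the current state. Its length is $2l+1$, and its cost is one more than that of the path. Augmenting along it sends as much as possible of the remaining shortfall along the path.

Such a chain costs at most $1+\sum\gamma_e$, whereas an available chain through an expensive cell costs at least $2+\sum\gamma_e$. Since the pulse $(s,t;w)$ is forced, a path exists until the pulse is complete. By Lemma 1, the run never uses an expensive cell and carries out exactly this pulse. The register $z_i$ is the entry in row $0$ and column $(0,i)$.

The machine has $O(q)$ nodes and arcs. Forming $G_0$ adds $O(\ell)$ arcs, each further level of (7) adds $4r$, and (8) adds $O(q)$. Each of these steps adds two nodes. Each multiplies $1+\sum\gamma_e$ by a factor polynomial in $q,\ell,r$, so all numbers have polynomially many digits. Finally, $\xi_i$ enters the supplies of rows $s,0,t$, and the demands of $\omega$ and of the two arcs that deliver $(0,i;\xi_i)$. ∎

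This proof used only two facts about a run: it first reaches a maximal flow in the zero cells, and thereafter it uses available chains of least rank. The theorem therefore holds also for the successive shortest path method on the array, with ties going to fewest arcs. For the same reason it survives transposing the array, and adjoining lines with zero costs and zero supply or demand. Multiplying all supplies and demands by $N>0$ multiplies the plan by $N$.

**5. The returned plan.** We can now say which functions occur. Piecewise affine functions are understood to have finitely many pieces.

THEOREM 3. *For a function $\varphi:[0,1]^p\to[0,1]$ the following are equivalent.*

(a) *$\varphi$ is continuous and piecewise affine with integer coefficients.*

(b) *For some cost matrix, and some supplies and demands that are affine functions of $\xi\in[0,1]^p$ with integer coefficients, a fixed entry of the standard plan equals $\varphi(\xi)$.*

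*Proof.* Theorem 1 shows that (b) implies (a). Conversely, McNaughton's theorem (**14**) states that every function satisfying (a) is built from the variables by the operations $1-x$ and $\min(1,1-x+y)$. These are $1\ominus x$ and $1\ominus(x\ominus y)$. Instructions (5) can put the complement of a register into a fresh one, and two complements make a copy. So a program computes $\varphi$, and we apply Theorem 2 with $k=0$, loading the extra registers with zero. ∎

*Example.* Take $q=3$ and the program

$$\begin{aligned}
&z_2:=1,&&z_2:=z_2\ominus z_1,&&z_3:=1,\\
&z_3:=z_3\ominus z_2,&&z_3:=z_3\ominus z_2,&&z_2:=z_2\ominus z_1,\\
&z_1:=1,&&z_1:=z_1\ominus z_2,&&z_1:=z_1\ominus z_3,
\end{aligned}$$

read row by row. If $z_1=x$ at first, then after six instructions $z_2=\max(1-2x,0)$ and $z_3=\max(2x-1,0)$. At the end $z_1=1-|2x-1|$. This is the tent map, whose iterates are a familiar source of many linear pieces (**15**).

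Apply Theorem 2 with $\xi=(y/N,0,0)$, where $0\le y\le N$, and multiply the supplies and demands by $N$. They become integer linear forms in $y,N$. On the sector $jN\le 2^Ty\le(j+1)N$, where $0\le j<2^T$, the first designated entry is

$$2^Ty-jN\quad(j\text{ even}),\qquad (j+1)N-2^Ty\quad(j\text{ odd}). \tag{11}$$

With $N=2^T$, passing from $y=0$ to $y=1$ raises three supplies and three demands by one unit, and changes this entry from $0$ to $2^T$. The supplies here are themselves very large, as they must be. Equivalently, with $N=1$, a perturbation of size $2^{-T}$ changes the entry by one.

Let $\Delta(m,n)$ be the supremum of the difference between corresponding entries of two standard plans. It is taken over pairs of $m$ by $n$ problems with the same costs, whose supplies and demands are integers differing by at most one each.

THEOREM 4. *There is a constant $m_0$ such that, for $m,n\ge m_0$,*

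$$2^{B^{1/36}}\le\Delta(m,n)\le 2^{B^2}. \tag{12}$$

*Moreover, for some $m$ by $n$ cost matrix, every deterministic algorithm that computes the result of some run from integer supplies and demands, using only $+,-,\times$, exact division and two-way comparisons, makes at least $B^{1/36}$ comparisons in the worst case.*

*Proof.* The bound (4) is symmetric and the construction may be transposed, so assume $m\le n$. Theorem 1, applied along the segment joining the two sets of data, gives $\Delta\le(m+n)2^A$. Since $A\le3n^3B$, and $B\ge n^5/120$ for $m\ge5$, the upper bound follows for large $m_0$.

For the lower bound take $k=\lfloor m/8\rfloor$ and $r=\lfloor n/m\rfloor$ in the Example. The array has at most $m/4+O(1)$ rows and $n/2+O(1)$ columns. For large $m_0$ it can therefore be padded to size $m$ by $n$, and also $k\ge m/9$. Then

$$B\le\Big(\frac{e(m+n)}{m}\Big)^m\le(9r)^m\le(2r)^{4m}\le T^{36},$$

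while $\Delta\ge2^T$.

Suppose an algorithm makes at most $\theta$ comparisons on the integer inputs of the Example. Its value for the designated entry is always given by one of at most $2^\theta$ rational functions of $y,N$. The integer points of a sector cannot be covered by finitely many algebraic curves. So each of the $2^T$ distinct forms (11) is identically equal to one of these rational functions, and $\theta\ge T$. ∎

THEOREM 5. *Given a Hitchcock problem with integer data in binary, and a cell, it is PSPACE-complete to decide whether the standard plan is positive in that cell. Hardness holds even for problems on which all runs return the same plan.*

*Proof.* Throughout a run, $0\le x_{ij}\le S$ and $|\alpha_i|,|\beta_j|\le\lambda\le\max d_{ij}$. So the standard run can be carried out in polynomial space.

Conversely, take a deterministic Turing machine deciding a language in polynomial space, and an input. Encode configurations by $k$ bits, with $k$ polynomial in the input length, so that one bit indicates acceptance. Let halting configurations be their own successors. The successor map is computed by a Boolean circuit of polynomial size, and the machine halts within $2^k$ steps.

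On $\{0,1\}$, negation is $1\ominus x$ and conjunction is $x\ominus(1\ominus y)$. Hence a program of polynomial length can evaluate the gates in fresh registers and then copy the outputs into the input registers. Apply Theorem 2 with $r=1$, taking for $\xi$ the initial configuration followed by zeros. The cell of the acceptance bit is positive exactly when the machine accepts. ∎

**6. Two variants.** Call the routine *restarted* if $X$ is reset to zero after each dual change. The description of the final dual variables in the next proof is known in substance, from work on auctions (**4**) and steepest ascent (**10**). We include the argument because it locates the source of the hardness.

THEOREM 6. *For integer data, the plan returned by the restarted routine, with the standard order of scanning, can be computed in polynomial time.*

*Proof.* Write $p_i=\alpha_i$ for rows and $p_j=-\beta_j$ for columns. The dual constraints become $p_i-p_j\le d_{ij}$. Initially $p=0$, and a dual change raises $p$ by $\varepsilon$ on the labelled lines. Let $Y$ be an optimal plan and $p^*$ any nonnegative optimal dual solution. One exists, since adding a constant preserves optimality. We claim that $p\le p^*$ throughout.

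If not, interrupt the first offending dual change at the last moment when $p\le p^*$. The set $Z$ of labelled lines with $p=p^*$ is then nonempty. Since less than $\varepsilon$ has been added, no admissible cell joins a labelled row to an unlabelled column.

If column $j$ is in $Z$ and $(i,j)$ is admissible, then $p_i=p^*_j+d_{ij}\ge p^*_i$. So row $i$ is in $Z$ if it is labelled. This applies to the row from which $j$ was labelled, and to every row with $x_{ij}>0$.

If row $i$ is in $Z$ and $y_{ij}>0$, then $p^*_j=p_i-d_{ij}\le p_j$. So equality holds, the cell is admissible, and $j$ is in $Z$.

Labelled columns are not open. Summing over the rows and columns in $Z$, we obtain

$$\sum_{i\in Z}a_i\le\sum_{j\in Z}b_j=\sum_{i,j\in Z}x_{ij}\le\sum_{i\in Z}a_i .$$

Thus no row of $Z$ is open or has a positive entry in a column outside $Z$. Every line of $Z$ was therefore labelled from another line of $Z$, which is impossible for the first of them. This proves the claim, and with it termination.

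The final $p$ is consequently the least nonnegative optimal dual solution, which linear programming finds in polynomial time. It determines the last flow problem. By the count in Lemma 2, solving that problem from zero takes at most $\min(m,n)(mn+m+n)$ augmentations. ∎

The same argument determines the final dual variables of the original routine. So its last set of admissible cells is easy to predict, and the hardness lies entirely in the flow inherited from the earlier problems.

The general labelling method of (**9**, §2) does not insist on rounds, and we make no claim about arbitrary orders of scanning. We can, however, treat the *random routine*. It starts from $X=0$, keeps $X$ at dual changes, and draws the next line to be scanned uniformly from the labelled, unscanned lines.

THEOREM 7. *Let $0<\eta\le1/2$. With $O(q\log(q\ell T/\eta))$ additional rows and columns, the problem of Theorem 2 can be arranged so that, for each rational $\xi\in[0,1]^q$, the random routine leaves $F^T(\xi)$ in the designated cells with probability at least $1-\eta$.*

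*Proof.* Replace each arc of $M$ by $L$ arcs in series with the same range. By conservation these carry equal flows, so §§2–4 apply as before. The first flow problem terminates because the data are rational, and it again yields a circulation in $M$. It suffices to show that the random routine thereafter chooses the same chains as labelling in rounds.

We may model each random labelling by letting every line wait an independent exponential time of mean one between being labelled and being scanned. By (3), the chain found is the cheapest available chain of least total waiting time. By the proof of Lemma 5, the cheapest chains differ only in their route between two fixed nodes of $M$. By the proof of Lemma 3, the intended route uses some number $j\le6$ of the original arcs, and every other route uses at least $j+1$.

Each original arc now accounts for $2L-1$ lines. Except with probability $O(q)e^{-\Omega(L)}$, each such group has total waiting time within $L/10$ of $2L$, and each original node of $M$ waits less than $L/10$. The intended route is then faster than every other by at least

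$$(j+1)\frac{19L}{10}-j\,\frac{21L}{10}-(j-1)\frac{L}{10}=\frac{(20-3j)L}{10}>0 .$$

Each pulse received by $M$ takes at most two augmentations, so there are $O(q+\ell T)$ labellings to consider. A union bound shows that $L=O(\log(q\ell T/\eta))$ suffices. ∎
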